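# The Cost of Sampling Levels: Optimal Non-Interactive Range Queries Under Weak Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical and wavelet methods answer range queries over a domain of size $D$ under $\epsilon$-local differential privacy. Their usual variance bound for $N$ users decays like $e^{-\epsilon}\log^2 D/N$ as $\epsilon$ grows. We show that no non-interactive protocol can keep up with this bound once $e^\epsilon$ lies well above $\ln D$ and below $\sqrt D$. We determine the optimal mean squared error of such protocols, for the worst dataset and the worst range, up to absolute constants for all $N$, $\epsilon$ and $D\ge4$.

The governing parameter is $B=e^\epsilon/\ln D$. When $B$ and $D/B$ tend to infinity and $N$ is large enough, the optimal error is $(1+o(1))(\log_B D-1)/(4N)$. In any fixed dimension $d$, for $\ln\ln D\ll\epsilon\ll\ln D$ and $N\gg(\ln D/\epsilon)^d$, it is
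$$(1+o(1))\,\frac{d!}{N}\Big(\frac{\ln D}{4\epsilon}\Big)^d .$$
The lower bounds allow public randomness and biased, nonlinear estimators. They are matched by new unbiased protocols.

## 1 Introduction

A range query asks what fraction of the users hold a value in a given interval. Under Local Differential Privacy (LDP), the aggregator must answer from randomized reports. In the non-interactive model, each user sends one report, without knowing the query or the other reports.

Cormode, Kulkarni and Srivastava [5] address this problem by placing a tree over the domain. Each user samples one level and reports on it through a frequency oracle. They derive variance bounds of about $\frac12V_F\log_2^2D$, where $V_F=4e^\epsilon/(N(e^\epsilon-1)^2)$. They recommend a constant branching factor, and they indicate a $\log^{2d}D$ dependence in $d$ dimensions. For small $\epsilon$, later work shows that a squared logarithm is needed [7, 17].

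Their bounds promise exponential improvement as privacy is relaxed. However, level sampling has a cost that $V_F$ does not capture. A user informs only one of the $h$ levels, so her report is weighted by $h$. This creates variance of order $h$ even with no privacy noise. One might hope to avoid this cost with a different encoding. We show that it is inherent, and find its exact size.

**Our contributions.** All results concern non-interactive protocols and the mean squared error on the worst dataset and query. Theorems 1 and 2 in Section 4.1 give the precise statements.

- **The order of the error at every privacy level.** In one dimension there are three regimes. The bound of [5] has the optimal order up to $e^\epsilon\approx\ln D$. Flat randomized response has the optimal order from $e^\epsilon\approx D\ln D$ onwards. In between, the error is set by the height of a tree with branching factor $B=e^\epsilon/\ln D$.

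- **The leading constant in the middle regime.** Away from the two ends of this regime, and for large $N$, the optimal error is asymptotic to $(\log_BD-1)/(4N)$. The height $\log_BD$ is not rounded. To attain it, each user reports a cyclic window of her bits and a short fingerprint (Section 4.4).

- **The leading constant in fixed dimension.** For $\ln\ln D\ll\epsilon\ll\ln D$ and large $N$, the error scales as $(\ln D/\epsilon)^d/N$, with constant $d!/4^d$. The same constant is needed if only prefix queries are asked.

The lower bounds (Section 5) place the data at all distance scales around the boundary of the query. The information carried by a report is then controlled by the Hilbert transform of its likelihood function. An inequality of $L\log L$ type limits the number of scales that one report can serve.

## 2 Related Work

**Private range queries.** Level sampling and dyadic decomposition are used in [5]. Wang et al. [22] combine them with local hashing for multidimensional data. Our protocols build on both works. McKenna et al. [18] optimize a mechanism numerically for a given workload, and give a spectral lower bound for linear unbiased decoding.

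Edmonds, Nikolov and Ullman [7] show that $\Omega(\log^2D)$ users are needed to estimate all thresholds non-interactively, when $\epsilon$ is below a constant. Aamand et al. [1] transfer this to quantiles. Liu, Chang and Hu [17] find the squared-logarithmic rate for the integrated error of a smooth distribution function when $\epsilon\le1$, allowing interaction. We know of no earlier tight worst-case bound for ranges with growing $\epsilon$. Section 6 shows that averaging the error over all ranges cannot give one.

**Weak local privacy.** Large $\epsilon$ has been studied for histograms by Ye and Barg [23] and by Canonne and Gentle [4]. For high-dimensional means, Duchi and Rogers [6] obtain lower bounds that decay as $1/\epsilon$. Those bounds rely on having many coordinates to estimate, whereas our queries are single intervals or boxes.

**Techniques.** The kernel $1/(x-t)$ is a classical witness for the norm of triangular truncation [16]. Inputs that differ at a random scale are standard hard instances for Greater-Than [2], and fingerprinting prefixes is a standard way to solve that problem [19].

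Our main analytic tool is a theorem of Stein and Weiss [20]. Sharp $L\log^\alpha L$ inequalities for the Hilbert transform are due to Essén, Shea and Stanton [8]. Lemma 7 is an iterated inequality of the same kind, which we prove directly. Lemma 4 adapts the van Trees argument [9] to an empirical mean, using a beta prior as in Hodges and Lehmann [11].

## 3 Model and Preliminaries

### 3.1 Local Differential Privacy

Write $[D]=\{0,\dots,D-1\}$. Throughout,
$$D\ge4,\qquad K=e^\epsilon>1,\qquad L=\ln D,\qquad n=\lceil\log_2D\rceil .$$
The average of a function $f$ over its finite domain is $\langle f\rangle$. Implied constants depend only on the dimension $d$.

User $i$ holds $z_i\in[D]^d$. A *randomizer* outputs $y$ on input $z$ with probability $f_y(z)$. It is $\epsilon$-LDP [14] if $f_y(z)\le Kf_y(z')$ for all $y,z,z'$. We discard outputs of probability zero. For continuous outputs, read $f_y$ as a density and sums over $y$ as integrals.

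In a *non-interactive protocol*, public randomness that is independent of the data assigns an $\epsilon$-LDP randomizer to each user. The users run their randomizers independently. The *transcript* consists of the public randomness and the reports. Estimates are arbitrary functions of the transcript and the query.

### 3.2 Randomized Response

All our protocols end with generalized randomized response [13] on an alphabet of $g$ symbols. Put $\tau=g/(K-1)$.

*Perturbation:* A user with symbol $o$ sends $Y=o$ with probability $1/(1+\tau)$, and otherwise sends a uniform symbol. The largest likelihood ratio is $1+g/\tau=K$, so this is $\epsilon$-LDP.

*Aggregation:* For a function $\varphi$ on the alphabet, the aggregator computes $X=(1+\tau)\varphi(Y)-\tau\langle\varphi\rangle$.

**Lemma 1.** $\mathbb EX=\varphi(o)$ and $\operatorname{Var}X\le2\tau(1+\tau)\big(\varphi(o)^2+\langle\varphi^2\rangle\big)$.

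*Proof.* The mean is immediate. For the variance,
$$\operatorname{Var}X\le(1+\tau)^2\,\mathbb E(\varphi(Y)-\varphi(o))^2=\tau(1+\tau)\big\langle(\varphi-\varphi(o))^2\big\rangle .\qquad\square$$

## 4 Range Queries

### 4.1 Problem Definition

A query $q$ is a product of $d$ nonempty intervals in $[D]$. It is a *prefix query* if each interval starts at $0$. Its answer is $R_q=\frac1N\sum_i\mathbf 1_q(z_i)$. We study
$$\mathcal E_d=\inf\ \max_{z_1,\dots,z_N}\ \max_q\ \mathbb E(\widehat R_q-R_q)^2,$$
where the infimum is over non-interactive $\epsilon$-LDP protocols.

**Theorem 1.** Let $B=K/L$ and
$$V=\begin{cases}KL^2/(K-1)^2&\text{if }B<2,\\ (\log_BD-1)/4&\text{if }2\le B\le D/2,\\ D/K&\text{if }B>D/2.\end{cases}$$

(a) For all $N\ge1$, $D\ge4$ and $\epsilon>0$, we have $\mathcal E_1=\Theta(\min\{1,V/N\})$.

(b) If $2\le B\le D/2$ and $\beta=\min\{\ln B,\ln(D/B)\}$, then
$$\Big|\frac{N\mathcal E_1}{V}-1\Big|=O\Big(\frac1{\sqrt\beta}+\sqrt{\frac VN}\Big).$$

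**Theorem 2.** Fix $d\ge1$. Let $B=K/L^d$, suppose that $2\le B\le D$, and put $V_d=d!\,(\frac14\log_BD)^d$. Then
$$\Big|\frac{N\mathcal E_d}{V_d}-1\Big|=O\Big(\frac1{\sqrt{\ln B}}+\frac1{\sqrt{\log_BD}}+\sqrt{\frac{V_d}N}\Big).$$
The same holds if only prefix queries are asked.

This section proves the upper bounds, and Section 5 proves the lower bounds. The upper bounds in the first and third cases of Theorem 1 use standard methods. The constant answer $1/2$ gives $\mathcal E_d\le1/4$, so it suffices to give unbiased protocols with the stated variances.

**Key difference from the high-privacy case.** Suppose that $2\le B\le\sqrt D$ and $N\ge L$. Theorem 1 gives $\mathcal E_1=\Theta(L/(N\ln B))$, while $V_F\log^2D=\Theta(L/(NB))$. The latter is smaller by a factor of order $B/\ln B$. So the variance formulas of [5] need a restriction on $\epsilon$, and no non-interactive protocol can remove it. The experiments in [5] have $B<2$, where those formulas have the optimal order.

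### 4.2 Flat Solutions

Let $d=1$ and $B>D/2$. Apply Lemma 1 to the input itself, with $g=D$ and $\varphi=\mathbf 1_q$. Here $\tau=O(D/K)=O(1)$, so the average over users has variance $O(D/(KN))$. This is the third upper bound of Theorem 1(a).

### 4.3 Hierarchical Solutions

Write values as $n$-bit strings, most significant bit first. A *cell* of level $j$ is the set of strings with a given $j$-bit prefix, called its *label*. For an interval $q$, consider the cells of level at least $1$ that lie inside $q$ or are disjoint from it. Let $\mathcal P_q$ consist of the maximal ones. Put $\sigma_C=1$ for those inside $q$, and $\sigma_C=-1$ for the others.

**Fact 1.** $\mathcal P_q$ is a partition, and $2\cdot\mathbf 1_q-1=\sum_{C\in\mathcal P_q}\sigma_C\mathbf 1_C$. The parent of each member contains an endpoint of $q$, so each level has at most four members.

For a box $q=q_1\times\dots\times q_d$, multiplying out gives
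$$2^d\,\mathbf 1_q=\sum_{C\in\mathcal P}\sigma_C\mathbf 1_C .\tag{1}$$
Here $\mathcal P$ consists of the products whose $k$th factor is either the root (level $0$, sign $+1$) or a member of $\mathcal P_{q_k}$, and signs multiply. At most $4^d$ members share a level vector. For each $A\subseteq\{1,\dots,d\}$, the members whose level vector has support $A$ form a partition.

The protocol has integer parameters $b\ge0$ and $g\ge2$, and a parameter $0<\eta\le1/2$.

*Input transformation:* Append $b$ zeros to each coordinate of the input $z$. Independently for each $k$, set $\ell_k=0$ with probability $\eta$, and otherwise draw $\ell_k$ uniformly from $\{1,\dots,n+b\}$. Let $c_z$ be the product cell with level vector $\ell$ that contains $z$.

*Perturbation:* Draw a 3-wise independent uniform hash function $r$ from level-$\ell$ cells to $[g]$. Send $o=r(c_z)$ by randomized response. Both $\ell$ and $r$ are public and are drawn afresh for each user. This step is local hashing [21].

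*Aggregation:* Call $C\in\mathcal P$, with level vector $j$, *visible* if $j$ and $\ell$ have the same support, $j\le\ell$, and $\sum_k(\ell_k-j_k)\le b$. If the support of $j$ has size $a=a(C)$, this happens with probability
$$p_a=\eta^{d-a}\Big(\frac{1-\eta}{n+b}\Big)^a\binom{b+a}{a}.$$
For level-$\ell$ cells $c$ and symbols $x\in[g]$, define
$$F(c)=\sum_{\text{visible }C\supseteq c}\frac{\sigma_C}{p_{a(C)}},\qquad\varphi(x)=\sum_cF(c)\,\frac{g\,\mathbf 1[r(c)=x]-1}{g-1}.$$
Compute $X$ as in Section 3.2, and let $\widehat R_q$ be the average of $2^{-d}X$ over the users.

**Lemma 2.** This estimate is unbiased, and
$$N\operatorname{Var}\widehat R_q\le(1+2\tau)^2\left(4^{-d}\sum_{a=0}^d\binom da\frac1{p_a}+\frac{2^{b+1}(b+1)^{d-1}}{(g-1)\min_ap_a^2}\right).$$

*Proof.* Fix $\ell$ and write $\|F\|^2=\sum_cF(c)^2$. In $\varphi(o)$, the coefficient of $F(c_z)$ is $1$. The other coefficients are uncorrelated, with mean $0$ and variance $1/(g-1)$. Similarly, $\mathbb E_r\langle\varphi^2\rangle=\|F\|^2/(g-1)$. Lemma 1 and (1) now give $\mathbb EX=\mathbb EF(c_z)=2^d\mathbf 1_q(z)$ and
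$$\mathbb EX^2\le(1+2\tau)^2\Big(\mathbb EF(c_z)^2+\frac{\mathbb E\|F\|^2}{g-1}\Big).\tag{2}$$

Visible cells are disjoint, and $z$ lies in one member of $\mathcal P$ for each support. Hence $\mathbb EF(c_z)^2=\sum_a\binom da/p_a$.

For each $s\le b$, at most $(b+1)^{d-1}$ level vectors $j\le\ell$ have $\sum_k(\ell_k-j_k)=s$. Each accounts for at most $4^d2^s$ level-$\ell$ cells. So $F$ has at most $4^d2^{b+1}(b+1)^{d-1}$ nonzero values, each of magnitude at most $1/\min_ap_a$. $\square$

**Upper bound in Theorem 1 for $B<2$.** Take $d=1$, $b=0$, $\eta=1/2$ and $g=\lceil K\rceil+1$. Then $1+2\tau=O(K/(K-1))$. The last factor in Lemma 2 is $O(n+n^2/K)$, which is $O(L^2/K)$ because $K<2L$. The product is $O(V)$.

**Upper bound in Theorem 2.** Take
$$b=\lfloor\log_2B\rfloor,\qquad h=n/b,\qquad\eta=\frac1{2\sqrt h},\qquad g=1+\lceil K/\sqrt b\,\rceil .$$
Then $\tau=O(b^{-1/2})$. From $\binom{b+a}a\ge b^a/a!$ we get
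$$1/p_d\le d!\,h^d\big(1+O(h^{-1/2})\big),\qquad1/p_a=O(h^{d-1/2})\quad(a<d).$$
The last term in Lemma 2 is $O(2^bb^{d-1/2}h^{2d}/K)$. Since $2^b(bh)^d\le Bn^d=O(K)$, this is $O(h^d/\sqrt b)$. Therefore
$$N\operatorname{Var}\widehat R_q\le d!\,(h/4)^d\big(1+O(b^{-1/2}+h^{-1/2})\big).$$
Finally, $\log_BD\le h\le(1+O(1/\ln B))\log_BD$, which gives the claim.

**Key difference from a product of trees.** A product of $d$ trees with total fan-out $B$ has about $d^d(\log_BD)^d$ level vectors to sample from. In our protocol, one report serves a whole simplex of binary level vectors. The volume of that simplex replaces $d^d$ by $d!$.

### 4.4 Cyclic Windows

The previous protocol loses a constant factor or more when $\log_BD$ is bounded. For Theorem 1(b) we need a protocol that behaves like a tree of non-integer height. Let $d=1$. Fix integers $1\le b\le n-1$ and $M\ge4h+1$, where $h=n/b$.

*Input transformation:* Choose $W$ uniformly from the $n$ cyclic intervals of $b$ positions in $\{1,\dots,n\}$. Let $G=\{j\notin W:j<\max W\}$ be the skipped positions. Draw a pairwise independent uniform hash function $r:\{0,1\}^G\to[M]$. Both $W$ and $r$ are public and are drawn afresh for each user.

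*Perturbation:* Send $o=(z_W,r(z_G))$ by randomized response, with $g=2^bM$.

*Aggregation:* Let $C\in\mathcal P_q$ have label $c$ and level $j\in W$. Call $C$ *direct* if $\{1,\dots,j\}\subseteq W$, and *hashed* otherwise. In the hashed case, $G\subseteq\{1,\dots,j-1\}$. Say that $C$ *matches* $x\in\{0,1\}^W$ if $c$ and $x$ agree on $W\cap\{1,\dots,j\}$. Define
$$e_C(x,x')=\mathbf 1[C\text{ matches }x]\cdot\begin{cases}1&C\text{ direct},\\[2pt] \dfrac{M\,\mathbf 1[x'=r(c_G)]-1}{M-1}&C\text{ hashed}.\end{cases}$$
Let $\varphi=h\sum\sigma_Ce_C$, summed over the members of $\mathcal P_q$ with level in $W$. Compute $X$ as in Section 3.2, and let $\widehat R_q$ be the average of $(1+X)/2$.

**Lemma 3.** This estimate is unbiased, and
$$4N\operatorname{Var}\widehat R_q\le(h-1)\Big(1+\frac{4h}{M-1}\Big)+8h\tau(1+\tau).$$

*Proof.* Assign each hashed cell to an endpoint of $q$ that lies in its parent. The label agrees with that endpoint on $G$. If two hashed cells had the same endpoint and matched the same $x$, they would be nested. Hence each $x$ is matched by at most one hashed cell per endpoint. For the same reason, it is matched by at most one direct cell.

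We have $e_C(o)=\mathbf 1_C(z)$ unless $C$ is hashed, matches $z_W$, and has $c_G\ne z_G$. Call such a cell *spurious*. For a spurious cell, $e_C(o)$ has mean $0=\mathbf 1_C(z)$ and variance $1/(M-1)$ over the choice of $r$.

It follows that $\mathbb E[\varphi(o)\mid W]$ equals $h(2\cdot\mathbf 1_q(z)-1)$ if $W$ contains the level of the cell of $\mathcal P_q$ holding $z$, and equals $0$ otherwise. Each position lies in $W$ with probability $1/h$. So this conditional expectation has mean $2\cdot\mathbf 1_q(z)-1$ and variance $h-1$.

If an endpoint has a spurious cell, then the first position at which it differs from $z$ lies outside $W$. This has probability at most $1-1/h$. The number $\nu$ of spurious cells therefore satisfies $\nu\le2$ and $\mathbb E\nu\le2(1-1/h)$. Consequently,
$$\mathbb E\operatorname{Var}[\varphi(o)\mid W]\le\frac{h^2\,\mathbb E\nu^2}{M-1}\le\frac{4h(h-1)}{M-1}.$$
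This bounds $\operatorname{Var}\varphi(o)$ by the first term of the lemma. It also gives $\mathbb E\varphi(o)^2\le2h$.

Now fix $x$ and let $x'$ be uniform. The direct part of $\varphi$ has magnitude at most $h$, and vanishes unless $1\in W$. The hashed part has mean zero and mean square at most $4h^2/(M-1)\le h$. Hence $\mathbb E\langle\varphi^2\rangle\le2h$. By Lemma 1, randomized response adds variance at most $8h\tau(1+\tau)$. $\square$

**Upper bound in Theorem 1 for $2\le B\le D/2$.** Take
$$b=\lfloor\log_2B\rfloor,\qquad\gamma=\sqrt{\min\{b,n-b\}}=\Theta(\sqrt\beta),\qquad M=1+\lceil4\gamma h\rceil .$$
Then $\tau=O(\gamma hB/K)=O(\gamma/b)=O(1)$, and
$$\frac{h\tau}{h-1}=O\Big(\frac{\gamma n}{b(n-b)}\Big)=O(1/\gamma).$$
So the bound in Lemma 3 is $(h-1)(1+O(1/\gamma))$. Also $h-1=(n-b)/b\le(1+O(1/\beta))\,4V$. Thus $N\mathcal E_1\le V(1+O(\beta^{-1/2}))$. Each report has $\log_2B+O(\log\log D)$ bits.

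## 5 Lower Bounds

### 5.1 From One Report to Many

Let $\mu_+$ and $\mu_-$ be distributions on inputs. For a randomizer $f$, put
$$m_y=\tfrac12\big(\mathbb E_{\mu_+}f_y+\mathbb E_{\mu_-}f_y\big),\qquad\delta_y=\tfrac12\big(\mathbb E_{\mu_+}f_y-\mathbb E_{\mu_-}f_y\big),\qquad\Delta=\sum_y\frac{\delta_y^2}{m_y}.$$
Since $|\delta_y|\le m_y$, we have $\Delta\le1$. For a protocol, $\Delta$ denotes the average of this quantity over users and public randomness.

Our target is an empirical fraction, and its error can be far below $1/N$. A lower bound for a population parameter would therefore not be enough. The next lemma treats the empirical quantity directly.

**Lemma 4.** Suppose that a protocol has $\Delta\le1/(1+v)$, where $v>0$. There is a distribution on $s\in\{\pm1\}^N$ with the following property. If the inputs $z_i\sim\mu_{s_i}$ are drawn independently given $s$, then every estimate $\widehat S$ of $S=\frac1N\sum_is_i$ from the transcript satisfies
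$$\mathbb E(\widehat S-S)^2\ge\frac{v}{(\sqrt N+\sqrt v)^2}.$$

*Proof.* We may assume that $\mathbb E\widehat S^2<\infty$. Let $\kappa=\sqrt{N/v}$. Draw $\theta\in(-1,1)$ with density proportional to $(1-\theta^2)^{\kappa/2-1}$. Given $\theta$, draw the $s_i$ independently with mean $\theta$.

For any polynomial $p$, integration by parts gives
$$\mathbb E[(1-\theta^2)p'(\theta)]=\kappa\,\mathbb E[\theta p(\theta)].$$
In particular, $w:=\mathbb E(1-\theta^2)=\kappa\,\mathbb E\theta^2=\kappa/(\kappa+1)$.

Put $Z=N(S-\theta)$ and $Z'=\mathbb E[Z\mid\theta,\text{transcript}]$. For any function $\psi$ of $s$, the polynomial $p(\theta)=\mathbb E[\psi\mid\theta]$ satisfies $(1-\theta^2)p'(\theta)=\mathbb E[\psi Z\mid\theta]$. So $Z-\kappa\theta$ is orthogonal to every function of $s$. The transcript is independent of $\theta$ given $s$, so $Z-\kappa\theta$ is also orthogonal to $\widehat S$. By conditioning, $Z'-\kappa\theta$ is orthogonal to $\widehat S$ as well.

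We have $\mathbb EZ^2=Nw$. Define $\iota$ by $\mathbb EZ'^2=Nw\iota$. We claim that $\iota\le\Delta$. Given $\theta$ and the public randomness, $Z'$ is a sum of independent centered terms, one per user. A user reports $y$ with probability $m_y+\theta\delta_y$, and her term is then $(1-\theta^2)\delta_y/(m_y+\theta\delta_y)$. Its second moment, averaged over $\theta$ and $-\theta$, is
$$(1-\theta^2)^2\sum_y\frac{\delta_y^2\,m_y}{m_y^2-\theta^2\delta_y^2}\le(1-\theta^2)\sum_y\frac{\delta_y^2}{m_y}.$$
The prior is symmetric, so the claim follows.

Now let $U=(Z'-\kappa\theta)-\iota(Z-\kappa\theta)$, so that $\mathbb E[\widehat SU]=0$. Using $\mathbb E[ZZ']=\mathbb EZ'^2$ and $\mathbb E[\theta Z]=\mathbb E[\theta Z']=0$, we find
$$\mathbb E[SU]=\mathbb E[(\theta+Z/N)(Z'-\kappa\theta)]=-w(1-\iota),$$
$$\mathbb EU^2=Nw\iota(1-\iota)+\kappa w(1-\iota)^2 .$$
By Cauchy–Schwarz and $\iota/(1-\iota)\le1/v$,
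$$\mathbb E(\widehat S-S)^2\ge\frac{w}{N\iota/(1-\iota)+\kappa}\ge\frac{w}{\kappa^2+\kappa}=\frac1{(1+\kappa)^2}.\qquad\square$$

### 5.2 The Hilbert Transform

On the circle $\mathbb R/\mathbb Z$, let $Hf(x)=\text{p.v.}\int f(x')\cot(\pi(x-x'))\,dx'$. This operator is a contraction on $L^2$ and maps constants to zero.

**Fact 2 (Stein and Weiss [20]).** Let $E\subseteq\mathbb R/\mathbb Z$ have measure $|E|$, and let $s>0$. Then the set $\{|H\mathbf 1_E|>s\}$ has measure
$$\frac2\pi\arctan\frac{\sin(\pi|E|)}{\sinh(\pi s)},$$
which is at most $2|E|/\sinh(\pi s)$.

Identify a function $f$ on $\mathbb Z_D$ with a step function on $D$ equal arcs. Let $Tf(t)$ be the average of $-Hf$ over arc $t$. Then $T$ maps constants to zero, and $\langle(Tf)^2\rangle\le\langle f^2\rangle$. Explicitly,
$$Tf(t)=\sum_{0<|j|<D/2}\rho(j)f(t+j),\qquad\rho(j)=\frac1D\int_{-1}^1(1-|s|)\cot\frac{\pi(j+s)}D\,ds .$$
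The kernel $\rho$ is odd. Pairing $s$ with $-s$ shows that $\rho(j)>0$ for $0<j<D/2$. For these $j$, the estimate $\cot x=1/x+O(1)$ gives $\rho(j)=1/(\pi j)+O(j^{-2}+D^{-1})$. Hence
$$\Lambda:=\sum_j|\rho(j)|=\frac2\pi L+O(1),\qquad\text{and}\qquad\Lambda=\Theta(L).\tag{3}$$

For a real function $f$ and $\lambda>0$, write $A_f(\lambda)=\langle(|f|-\lambda)_+\rangle$.

**Lemma 5.** If $0\le f\le Q$ on $\mathbb Z_D$, then $A_{Tf}(\lambda)\le\frac2\pi\langle f\rangle\ln(1+Q/\lambda)$.

*Proof.* First take $f=\mathbf 1_E$ and $Q=1$. Jensen's inequality on each arc and Fact 2 give
$$A_{T\mathbf 1_E}(\lambda)\le\int_\lambda^\infty\frac{2\langle\mathbf 1_E\rangle}{\sinh\pi s}\,ds=\frac2\pi\langle\mathbf 1_E\rangle\ln\coth\frac{\pi\lambda}2\le\frac2\pi\langle\mathbf 1_E\rangle\ln\Big(1+\frac1\lambda\Big),$$
where we used $\coth x\le1+1/x$. For general $f$, write $f=Q\int_0^1\mathbf 1[f>Qs]\,ds$ and use convexity. $\square$

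### 5.3 Hard Inputs

Fix a center $t\in\mathbb Z_D^d$. Draw independent offsets $J_1,\dots,J_d$ with $\Pr[J_k=j]=|\rho(j)|/\Lambda$ for $0<|j|<D/2$. Put $z=t+J\bmod D$ and $s=\prod_k\operatorname{sign}J_k$. Let $\mu_\pm$ be the law of $z$ given $s=\pm1$. Write $\Delta(t)$ for the resulting value of $\Delta$, and $\bar\Delta$ for its average over $t$.

Let $T_k$ denote $T$ acting on coordinate $k$, and let $\mathbf T=T_1\cdots T_d$. For an $\epsilon$-LDP randomizer, put
$$a_y=\min_zf_y(z),\qquad u_y=\frac{f_y/a_y-1}{\Lambda^d},\qquad B_*=\frac{K-1}{\Lambda^d}.$$
Privacy gives $0\le u_y\le B_*$. By (3), $B_*=O(B)$, where $B=K/L^d$.

Since $\mathbb Es=0$, we have $\delta_y=\mathbb E[s\,(f_y(z)-a_y)]=a_y\mathbf Tu_y(t)$. We also have $m_y-a_y=\mathbb E[f_y(z)-a_y]$, and $f_y-a_y\ge0$. Therefore
$$m_y\ge a_y+|\delta_y|.\tag{4}$$
It follows that $\delta_y^2/m_y\le a_y\Psi(\mathbf Tu_y(t))$, where
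$$\Psi(x)=\frac{x^2}{1+|x|}=\int_0^\infty(|x|-\lambda)_+\,\frac{2\,d\lambda}{(1+\lambda)^3}.\tag{5}$$
The weight in this integral is a probability density.

Finally, $\sum_ya_y\ge1/K$, so $\sum_ya_y\langle u_y\rangle=\Lambda^{-d}(1-\sum_ya_y)\le\Lambda^{-d}(1-1/K)$. We conclude that
$$\bar\Delta\le\frac{1-1/K}{\Lambda^d}\ \sup_{0\le u\le B_*,\ u\ne0}\frac{\langle\Psi(\mathbf Tu)\rangle}{\langle u\rangle}.\tag{6}$$
Any bound on $\bar\Delta$ that holds for all randomizers also holds for protocols, by averaging.

The function $\Psi$ is quadratic near zero and linear at infinity. This is the source of the change of regime at $B\approx1$.

### 5.4 One-Dimensional Ranges

**Lemma 6.** Let $d=1$. There are absolute constants $c_1,c_2>0$ such that every $\epsilon$-LDP randomizer satisfies:

1. $\bar\Delta\le(K-1)^2/(K\Lambda^2)$;
2. $\bar\Delta\le(\ln B+c_1)/L$, provided that $2\le B\le D$;
3. $1-\bar\Delta\ge c_2\min\{1/L,\ D/K\}$.

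*Proof.* For part 1, use $\langle\Psi(Tu)\rangle\le\langle u^2\rangle\le B_*\langle u\rangle$ in (6).

For part 2, note that $\ln(1+B_*/\lambda)\le\ln(1+B_*)+(\ln(1/\lambda))_+$. Lemma 5 and (5) then give
$$\langle\Psi(Tu)\rangle\le\tfrac2\pi\langle u\rangle\big(\ln(1+B_*)+2\big).$$
Substitute this in (6). The claim follows from $2/(\pi\Lambda)=1/L+O(1/L^2)$ and $\ln B\le L$.

For part 3, start from $1-\Delta(t)\ge\sum_y(m_y-|\delta_y|)$. Averaged over $t$, the term for $y$ is $\langle f_y\rangle-\langle|Tf_y|\rangle/\Lambda$. Let $c_0>0$ be a small absolute constant, and consider two cases.

- Suppose that $\max f_y\le c_0D\langle f_y\rangle$, which forces $c_0D\ge1$. Lemma 5 with $\lambda=\langle f_y\rangle$ gives
$$\langle|Tf_y|\rangle\le\langle f_y\rangle\big(1+\tfrac2\pi\ln(2c_0D)\big).$$
By (3), this is at most $\langle f_y\rangle(\Lambda-1)$ if $c_0$ is small enough. So the term is at least $\langle f_y\rangle/\Lambda$.

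- Otherwise, privacy gives $a_y\ge c_0D\langle f_y\rangle/K$. By (4), the term is at least $a_y$.

Summing over $y$ and using $\sum_y\langle f_y\rangle=1$ completes the proof. $\square$

**Lower bound in Theorem 1.** Given a protocol, choose $t$ with $\Delta(t)\le\bar\Delta$. The supports of $\mu_+$ and $\mu_-$ are disjoint arcs of $\mathbb Z_D$. At most one of them wraps around, so one of them is an interval $q$. For this query, $R_q=(1\pm S)/2$ exactly. By Lemma 4, the protocol has worst-case error at least
$$\frac{v}{4(\sqrt N+\sqrt v)^2}\qquad\text{for every finite }v\text{ with }0<v\le\frac{1-\bar\Delta}{\bar\Delta}.\tag{7}$$
For part (a), it suffices to show that we can take $v=\Omega(V)$.

- *Case $B<2$.* Part 1 of Lemma 6 gives $\bar\Delta=O(1/V)$. It also gives $\bar\Delta\le2L/\Lambda^2\le1/2$ when $D$ exceeds an absolute constant. For smaller $D$, both $L$ and $K$ are bounded, so part 3 gives $1-\bar\Delta=\Omega(1)$.

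- *Case $2\le B\le D/2$.* Part 2 gives $\bar\Delta=O(\ln B/L)$. Since $D/K\ge2/L$, parts 2 and 3 give $1-\bar\Delta\ge\max\{\ln(D/B)-c_1,\ c_2\}/L=\Omega(\ln(D/B)/L)$. Now use $4V=\ln(D/B)/\ln B$.

- *Case $B>D/2$.* Here $D/K<2/L$, so part 3 gives $1-\bar\Delta=\Omega(D/K)$.

For part (b), we may assume that $\beta>c_1$, since otherwise the claimed lower bound is trivial. Part 2 of Lemma 6 lets us take
$$v=\frac{\ln(D/B)-c_1}{\ln B+c_1}=4V\big(1-O(1/\beta)\big).$$
Then (7) gives $N\mathcal E_1\ge V\big(1-O(1/\beta+\sqrt{V/N})\big)$. This completes the proof of Theorem 1. $\square$

### 5.5 Multidimensional and Prefix Queries

Lemma 5 cannot simply be iterated, because $Tu$ takes both signs and need not be bounded by $B_*$. We instead track the whole function $A_f$ through each application of $T$.

**Lemma 7.** If $B\ge2$ and $0\le u\le B_*$ on $\mathbb Z_D^d$, then
$$\langle\Psi(\mathbf Tu)\rangle\le\Big(\frac2\pi\Big)^d\frac{(\ln B)^d}{d!}\Big(1+O\big((\ln B)^{-1/2}\big)\Big)\langle u\rangle .$$

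*Proof.* Fix $0<\eta\le1$. Define $\omega(x)=\frac\eta3x^{-1/2}$ for $0<x\le1$, and $\omega(x)=\frac\eta3x^{-1-\eta}$ for $x>1$. Then $\int_0^\infty\omega\le1$.

Let $\xi$ be exponential with mean $6/\eta$. For all $x>0$,
$$\ln\big(1+2/\omega(x)\big)\le(1+\eta)\,\mathbb E(\ln x+\xi)_+ .\tag{8}$$
Indeed, for $x>1$ the left side is at most $6/\eta+(1+\eta)\ln x$, and the expectation is $6/\eta+\ln x$. For $x\le1$ the left side is at most $(6/\eta)x^{1/2}$, and the expectation is $(6/\eta)x^{\eta/6}$.

Let $f$ be any real function on $\mathbb Z_D^d$. We have $f=\int_0^\infty(\mathbf 1[f>s]-\mathbf 1[-f>s])\,ds$ and $\lambda\ge\int_0^\infty\omega(s/\lambda)\,ds$. Hence, pointwise,
$$(|T_kf|-\lambda)_+\le\sum_\pm\int_0^\infty\Big(\big|T_k\mathbf 1[\pm f>s]\big|-\tfrac12\omega(s/\lambda)\Big)_+ds .$$
Apply Lemma 5 to each indicator, on each line in direction $k$, and then use (8). With $\chi=2(1+\eta)/\pi$, this yields
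$$A_{T_kf}(\lambda)\le\chi\,\mathbb E\int_0^\infty\big\langle\mathbf 1[|f|>s]\big\rangle\Big(\ln\frac s\lambda+\xi\Big)_+ds=\chi\,\mathbb E\int_{\lambda e^{-\xi}}^\infty A_f(x)\,\frac{dx}x .\tag{9}$$
The equality follows from $A_f(x)=\int_x^\infty\langle\mathbf 1[|f|>s]\rangle\,ds$.

Start from $A_u(\lambda)\le\langle u\rangle\mathbf 1[\lambda<B_*]$ and apply (9) once per coordinate. Each step integrates a truncated power of $\ln(B_*/x)$, shifted by the earlier copies of $\xi$. By induction,
$$A_{\mathbf Tu}(\lambda)\le\frac{\chi^d\langle u\rangle}{d!}\ \mathbb E\Big(\ln\frac{B_*}\lambda+\xi_1+\dots+\xi_d\Big)_+^d,$$
where the $\xi_k$ are independent copies of $\xi$.

Now average over $\lambda$ with the density in (5). Under this density, $(\ln(1/\lambda))_+$ has bounded $d$th moment. Since $B_*=O(B)$, Minkowski's inequality gives
$$\langle\Psi(\mathbf Tu)\rangle\le\frac{\chi^d\langle u\rangle}{d!}\big(\ln B+O(1/\eta)\big)^d .$$
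Take $\eta=\min\{1,(\ln B)^{-1/2}\}$. $\square$

**Lower bound in Theorem 2.** We may assume that the three error terms in the theorem are below a small constant, since otherwise the lower bound is trivial. In particular, $D$ is large. By (3), (6) and Lemma 7, every protocol has
$$\bar\Delta\le\frac{1+O((\ln B)^{-1/2})}{d!\,(\log_BD)^d}.$$

All but an $O(1/L)$ fraction of the centers satisfy $D/L\le t_k\le D-1-D/L$ for every $k$. Choose such a center with $\Delta(t)\le(1+O(1/L))\bar\Delta$. Lemma 4 then applies with
$$v=4^dV_d\Big(1-O\big((\ln B)^{-1/2}+(\log_BD)^{-d}\big)\Big).$$

Let $q$ be the prefix query $\{z:z_k\le t_k\text{ for all }k\}$. The sum $t+J$ wraps around only if some $|J_k|>D/L$. By the estimate on $\rho$, this has probability $O(\ln L/L)$. If it does not wrap, then $z\in q$ exactly when all offsets are negative. Hence
$$\alpha:=\tfrac12\big(\mu_+(q)-\mu_-(q)\big)=\mathbb E[s\,\mathbf 1_q(z)]=(-1/2)^d+O(\ln L/L).$$

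Put $\alpha_0=\frac12(\mu_+(q)+\mu_-(q))$. Given the users' signs, $R_q$ has mean $\alpha_0+\alpha S$ and variance at most $1/(4N)$. Apply Lemma 4 to $\widehat S=(\widehat R_q-\alpha_0)/\alpha$. The triangle inequality gives
$$\sqrt{N\,\mathbb E(\widehat R_q-R_q)^2}\ \ge\ \frac{|\alpha|\sqrt v}{1+\sqrt{v/N}}-\frac12 .$$
We have $\ln L/L=O((\ln B)^{-1/2})$ and $V_d^{-1/2}=O((\log_BD)^{-1/2})$. So the right side equals $\sqrt{V_d}$ up to the relative error stated in Theorem 2. Only a prefix query was used, so this completes the proof of that theorem. $\square$

## 6 Concluding Remarks

For non-interactive range queries, the cost of level sampling cannot be avoided. It is the dominant source of worst-case error when $\ln D\ll e^\epsilon\ll D\ln D$.

**Worst case versus average case.** In [5], the bounds for the worst range and for the average range have the same order. Under weak privacy the two quantities separate.

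Let $d=1$ and $K\ge L^2$. Run the protocol of Section 4.3 with $b=0$ and $g=\lceil K\rceil+1$, but draw level $l\in\{0,\dots,n\}$ with probability proportional to $2^{-l/2}+1/n$. Weight each visible cell by the inverse probability of its level. By (2), a user whose cell in $\mathcal P_q$ has level $j$ contributes variance $O(2^{j/2}+n^2/K)$. For a fixed user, Fact 1 shows that this level is $j$ for only an $O(2^{-j})$ fraction of all ranges.

So on every dataset, the error averaged over ranges is $O(1/N)$. At $K=L^2$ and $N\ge L$, Theorem 1 gives worst-case error $\Theta(L/(N\ln L))$. This is why our hard inputs must depend on the query.

**Open problems.** In one dimension, Theorem 1 gives only the order of the error when $B$ or $D/B$ stays bounded. For $d\ge2$, Theorem 2 does not give the constant when $B$ or $\log_BD$ stays bounded. Our lower bounds also use non-interactivity, because the center $t$ is chosen after the distribution of the randomizers is fixed. We make no claim about interactive protocols.
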